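# Double Negative Control Inference in Test-Negative Design Studies with an Imperfect Diagnostic Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Double negative control methods remove unmeasured confounding and selection bias from test-negative design (TND) studies, but they treat the laboratory result as the true infection status. We ask whether the same two negative controls can also reveal how often the test is wrong. We assume that the odds ratio is constant across latent strata, that test errors are nondifferential, and that the negative control exposure is complete for the confounder. The vaccinated and unvaccinated arms are then linked by a $2\times2$ matrix whose eigenvalue ratio is the odds ratio and whose eigenvectors give the sensitivity and specificity. Under a condition on the observed law, this matrix identifies the odds ratio and, if the vaccine has an effect, both error rates. No validation sample or second test is needed, and the confounder may be continuous. For full-rank categorical models with positive probabilities and a nonnull effect, the condition is also necessary. When the confounder and both negative controls have $K$ levels, we give a closed-form estimator and also allow nondifferential errors in vaccination records. In that model, the odds ratio and all four error rates are identified for almost all parameter values if and only if $K\ge3$.

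## 1 Introduction

### 1.1 Test-negative design studies with an imperfect test

A TND study enrolls patients who seek care and compares vaccination between those who test positive and those who test negative. Healthcare seeking behavior and other unmeasured traits can affect vaccination, infection and enrollment together. Li et al. (2022a) showed that a negative control exposure (NCE) and a negative control outcome (NCO) can remove the resulting bias in vaccine effectiveness (VE). They learn weights from the test-negative patients and apply them to the test-positive patients.

This requires an accurate test. False negatives put infected patients into the group from which the weights are learned, and false positives put uninfected patients among the cases. Li et al. (2022a) list accuracy among their assumptions and suggest a sensitivity analysis. Accuracy is also assumed in their doubly robust extension (Li et al., 2022b) and in recent semiparametric TND methods (Andrews et al., 2026).

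In conventional TND analyses, test errors usually attenuate VE (Jackson and Rothman, 2015), and they can be corrected when their rates are supplied (Endo et al., 2020). Neither fact settles the problem here. Error rates measured elsewhere may not apply to the study's patients, and Section 3 shows that false negatives can make the double negative control estimator *overstate* VE. We therefore ask whether the negative controls can identify the error rates themselves.

### 1.2 Negative control methods and misclassification

There are two established ways to learn error rates without a gold standard. The first uses further measurements of the misclassified variable (Hui and Walter, 1980; Hu, 2008). It has recently been developed for hidden treatments (Zhou and Tchetgen Tchetgen, 2024) and hidden outcomes (Guo et al., 2026). The second uses the shape of a regression on observed covariates (Hausman et al., 1998; Duan et al., 2021). Neither applies directly to our setting, where the regression conditions on an unmeasured confounder and the negative controls may carry no information on infection beyond that confounder and vaccination.

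We show that the second mechanism still works when the covariate is latent, and that the latent strata need not be recovered. We borrow the completeness condition of Miao et al. (2018) and the outcome bridge function of Li et al. (2022b). Eliminating a latent variable through null spaces is in the spirit of Bonhomme (2012), and the matrix ratios in Section 2.4 are familiar from Hu (2008) and Kuroki and Pearl (2014). To our knowledge, it has not been shown before that two confounder proxies can identify an effect jointly with outcome and exposure error rates.

### 1.3 Outline

Section 2.1 states the model. Section 2.2 establishes identification with a general confounder, and Section 2.3 determines when it fails in two classes of models. Section 2.4 gives an estimator for categorical variables, and Section 2.5 adds errors in vaccination records. Section 3 contains exact numerical examples and Section 4 discusses limitations. Proofs are in the appendices.

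## 2 Method

### 2.1 Preliminary: the tested population

Let $A$ denote vaccination, $Y$ true infection and $T$ the test result, all binary. Let $U$ be the unmeasured confounder, $Z$ the NCE and $W$ the NCO. We observe $(A,T,Z,W)$. All probabilities are conditional on selection into the study and on a fixed value of the measured covariates.

**Assumption 1 (Negative controls).** $Z\perp(Y,W)\mid A,U$ and $W\perp A\mid Y,U$. Also, $0<P(A=1\mid U)<1$ almost surely.

**Assumption 2 (Homogeneous odds ratio).** For some $\theta>0$ and some function $0<\rho(U)<\infty$,
$$\frac{P(Y=1\mid A=a,U)}{P(Y=0\mid A=a,U)}=\theta^a\rho(U),\qquad a=0,1.$$

Apart from positivity, these follow from Assumptions 2′, 3′, 4 and 6′ of Li et al. (2022a). Under their Assumption 1, $\theta$ is the conditional causal odds ratio in the target population, and $1-\theta$ is VE on that scale. The function $\rho(U)$ is the odds of infection among unvaccinated *tested* patients, which need not be small even if infection is rare in the population.

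**Assumption 3 (Nondifferential test errors).** $P(T=1\mid Y,A,U,Z,W)=\alpha_Y$, where $0\le\alpha_0<\alpha_1\le1$.

The sensitivity $\alpha_1$ and the specificity $1-\alpha_0$ are unknown.

**Assumption 4 (Completeness).** For $a=0,1$ and every $v(U)$ that is square-integrable given $A=a$, $E[v(U)\mid Z,A=a]=0$ implies $v(U)=0$ almost surely.

Unless stated otherwise, a parameter is *identified* if it takes the same value under all laws that satisfy Assumptions 1–4 and give the observed distribution. These laws may have different confounders $U$.

### 2.2 Tackling test errors leveraging negative controls

Define
$$M=\begin{pmatrix}1-\alpha_0&\alpha_0\\1-\alpha_1&\alpha_1\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&\theta\end{pmatrix},\qquad \Gamma=M^{-1}DM.$$
The rows of $M$ are left eigenvectors of $\Gamma$, with eigenvalues $1$ and $\theta$.

Let $k=(k_0,k_1)^\top$ range over pairs of square-integrable functions of $W$. The spaces
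$$\mathcal H_a=\{k:\ E[k_T(W)\mid Z,A=a]=0\},\qquad a=0,1,$$
are determined by the observed law. Their latent counterpart is
$$\mathcal H=\{k:\ E[k_0(W)\mid U,Y=0]+\rho(U)\,E[k_1(W)\mid U,Y=1]=0\}.$$

**Lemma 1.** *Under Assumptions 1–4, $k\in\mathcal H_a$ if and only if $D^aMk\in\mathcal H$. In particular, $\Gamma\mathcal H_1=\mathcal H_0$.*

Thus one $2\times2$ matrix carries the vaccinated arm onto the unvaccinated arm, whatever the dimension of $U$. To ask whether this matrix is unique up to scale, define the observable linear space
$$\mathcal L=\{B\in\mathbb R^{2\times2}:\ B\mathcal H_1\subseteq\mathcal H_0\}.$$
A convenient sufficient condition uses the bridge function of Li et al. (2022b).

**Assumption 5 (Outcome bridge function).** There is a square-integrable $h(W)$ with $E[h(W)\mid U,Y=0]=\rho(U)$.

Write $\kappa(U)=E[h(W)\mid U,Y=1]$.

**Theorem 1 (Identification with unknown error rates).** *Suppose Assumptions 1–4 hold.*

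*(a) If $\dim\mathcal L=1$, then $\theta$ is identified, and so are $\alpha_0$ and $\alpha_1$ if $\theta\ne1$.*

*(b) If Assumption 5 holds and $1$, $\rho(U)$ and $\rho(U)\kappa(U)$ are linearly independent, then $\dim\mathcal L=1$.*

*(c) If $\alpha_0$ is known, the conclusion of (a) holds whenever Assumption 5 holds and $\kappa(U)$ is not almost surely constant.*

The proof is in Appendix A. Under (a), take any nonzero $B\in\mathcal L$. If it is a multiple of the identity, then $\theta=1$. Otherwise its left eigenvectors, scaled to sum to one, are the rows of $M$, and the ratio of its eigenvalues is $\theta$.

If $W\perp Y\mid U$, then $\kappa=\rho$, and (b) asks only that $\rho(U)$ not be concentrated on two points. The variation in risk that confounds the study is therefore also what calibrates the test.

**Example 1 (Continuous confounder).** Let $U$ be normal and $\rho(U)=\exp(\eta_0+\eta_1U)$. Let $Z$ given $(A,U)$ and $W$ given $(Y,U)$ follow normal linear models with nonzero coefficients on $U$. Assumption 4 holds because Gaussian convolution is injective. Assumption 5 holds with $h$ log-linear in $W$, and $\kappa$ is a positive multiple of $\rho$. Theorem 1(b) applies whenever $\eta_1\ne0$.

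The next result gives an estimating equation for use with a working model for $h$.

**Corollary 1.** *Under Assumptions 1–5,*
$$E\big[(\alpha_1-T)h(W)-\theta^{-A}(T-\alpha_0)\ \big|\ A,Z\big]=0.\tag{1}$$
*Suppose also that $W\perp Y\mid U$ and that $\rho(U)$ is not concentrated on two points. Then every solution $(h',\theta',\alpha_0',\alpha_1')$ of (1) with $h'$ square-integrable, $\theta'>0$ and $\alpha_0'<\alpha_1'$ has $\theta'=\theta$. If $\theta\neq1$, it also has the true error rates.*

### 2.3 Necessity of the identification condition

Suppose $U$ has $K$ levels and $Z$ and $W$ are categorical. Define the matrices
$$F_a[z,u]=P(Z=z,A=a,U=u,Y=0),\qquad G_y[u,w]=\rho(u)^yP(W=w\mid U=u,Y=y).$$
Under Assumptions 1 and 2, the table of $(Z,W)$ in the cell $(A,Y)=(a,y)$ is $\theta^{ay}F_aG_y$. Assumption 4 says that $F_0$ and $F_1$ have rank $K$.

**Theorem 2 (Necessary and sufficient conditions).** *Suppose Assumptions 1–4 hold, $\theta\ne1$ and $0<\alpha_0<\alpha_1<1$.*

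*(a) Let $U$ be arbitrary, $W\perp Y\mid U$, and Assumption 5 hold. Then $\theta$ is identified if and only if $\rho(U)$ is not concentrated on two points.*

*(b) Let $(U,Z,W)$ be categorical, and let $F_0,F_1,G_0,G_1$ have positive entries and rank $K$. Then $\theta$ fails to be identified if and only if $G_1=OG_0$ for a $K\times K$ matrix $O$ such that $I,O,O^2$ are linearly dependent. This is equivalent to $\dim\mathcal L>1$.*

*In both cases, when identification fails, a whole interval of values of $\theta$ is compatible with the observed law.*

The proof is in Appendix B. With $K=1$, part (b) requires $W$ to be associated with infection, which is the setting of Hui and Walter (1980). With binary $U$ and $W$, identification always fails, by the Cayley–Hamilton theorem. For a binary confounder, it is restored by a three-level NCO for which $G_0$ and $G_1$ have different row spaces. Section 2.4 gives two further remedies.

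### 2.4 Estimation and inference

Call the model *square* if $U$, $Z$ and $W$ each have $K$ levels and $F_0,F_1,G_0,G_1$ are invertible. Put $O=G_1G_0^{-1}$. Let $P_{at}$ be the observed table with entries $P(Z=z,W=w,A=a,T=t)$, and define
$$R_a=(P_{a0}+P_{a1})^{-1}P_{a1}.$$
This is a matrix version of the test-positive rate in arm $a$. If $W\perp Y\mid U$, its eigenvalues are the probabilities $P(T=1\mid A=a,U=u)$. Write $Q=(\theta-1)/(\theta+1)$ for Yule's coefficient.

**Theorem 3 (A linear equation for VE and test accuracy).** *Consider a square model satisfying Assumptions 1–3 in which $P_{a0}+P_{a1}$ is invertible for $a=0,1$.*

*(a) We have*
$$R_1-R_0=c_0I+c_1\frac{R_0+R_1}{2}+c_2R_0R_1,\tag{2}$$
*where*
$$c_0+c_1x+c_2x^2=-\frac{2Q}{\alpha_1-\alpha_0}(x-\alpha_0)(x-\alpha_1).$$

*(b) The three matrices on the right of (2) are linearly independent if and only if $I,O,O^2$ are. In that case, if $\theta\ne1$, Algorithm 1 applied to $n$ independent tested patients gives a $\sqrt n$-consistent and asymptotically normal estimator of $(\theta,\alpha_0,\alpha_1)$.*

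*(c) If $\alpha_0=0$, then $c_0=0$ and $\theta=(2+c_1)/(2-c_1)$. If $O$ is not a multiple of $I$, fitting (2) without its first term gives a $\sqrt n$-consistent and asymptotically normal estimator of $\theta$, for every $\theta>0$.*

**Algorithm 1.**

1. Compute $\hat R_0$ and $\hat R_1$ from the four observed $Z\times W$ tables.
2. Fit (2) by least squares over its $K^2$ entries, giving $(\hat c_0,\hat c_1,\hat c_2)$.
3. Estimate $\alpha_0<\alpha_1$ by the roots of $\hat c_0+\hat c_1x+\hat c_2x^2$.
4. Set $\hat Q=-\operatorname{sign}(\hat c_2)\sqrt{\hat c_1^2/4-\hat c_0\hat c_2}$ and $\hat\theta=(1+\hat Q)/(1-\hat Q)$.

The proof is in Appendix C. Under the conditions of (b), all four steps are well defined with probability tending to one. Standard errors follow from the multinomial delta method.

Part (c) covers the binary example of Li et al. (2022a). If the test has no false positives and $O$ is not scalar, binary negative controls identify VE with the sensitivity left unknown.

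If $(\theta,\alpha_0,\alpha_1)$ is common to several covariate strata, equation (2) can be stacked across them. The stacked regressors are independent unless one nonzero polynomial of degree at most two annihilates every stratum's $O$. For $K=2$, two strata therefore suffice if their matrices $O$ are nonscalar and have different characteristic polynomials.

### 2.5 Accounting for errors in vaccination records

Vaccination histories drawn from health records can also be wrong. Suppose we observe a recorded status $A^*$ in place of $A$.

**Assumption 6 (Nondifferential record errors).** $P(A^*=1\mid A,T,Y,U,Z,W)=\gamma_A$, where $0\le\gamma_0<\gamma_1\le1$.

The spaces $\mathcal H_a$ are no longer observable, so a different argument is needed. In a square model, let $P^*$ be the $2K\times2K$ table of $(A^*,Z)$ against $(T,W)$, and put $\Pi=F_0^{-1}F_1$. The matrix $\Pi$ is diagonal if $Z\perp A\mid U$, and $O$ is diagonal if $W\perp Y\mid U$.

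**Theorem 4 (Both variables misclassified).** *Consider square models with $K$ levels that satisfy Assumptions 1–3 and 6. Then $\theta=1$ if and only if $P^*$ is singular. If $\theta\ne1$, the parameters $(\theta,\alpha_0,\alpha_1,\gamma_0,\gamma_1)$ are identified within this class in each of the following cases.*

*(a) The matrices $\Pi O-O\Pi$ and $\Pi O^{-1}-O^{-1}\Pi$ are linearly independent, and so are $I,\Pi,\Pi^2$. For $K\ge3$, this holds for Lebesgue-almost all $F_0,F_1,G_0,G_1$.*

*(b) $K\ge6$, $\Pi=\operatorname{diag}(\pi_u)$, $O=\operatorname{diag}(\rho_u)$, and $(\pi_u,\rho_u)_{u\le K}$ lies outside a Lebesgue null set that may depend on $\theta$.*

*If $K\le2$, $\theta\neq1$, $0<\alpha_0<\alpha_1<1$ and all entries of $F_a$ and $G_y$ are positive, then $\theta$ is not identified, even if $\gamma_0$ and $\gamma_1$ are known.*

The proof is in Appendix D, and in case (a) it is constructive. Up to scale, there is exactly one traceless $2\times2$ matrix $\sigma$ for which the two diagonal blocks of $P^*(\sigma\otimes I)P^{*-1}$ sum to zero. This linear equation is unaffected by the record errors, and the left eigenvectors of $\sigma$ are the rows of $M$. A second linear equation then gives the record errors and $\theta$.

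## 3 Numerical Illustration

The following are population calculations, not simulations.

**Three latent strata.** Take a square model with $K=3$, $W\perp Y\mid U$ and $\theta=1/3$. Let the sensitivity be 0.85 and the specificity 0.95.

| $u$ | $\rho(u)$ | $P(T=1\mid A=0,u)$ | $P(T=1\mid A=1,u)$ | Odds ratio for $T$ |
|---|---|---|---|---|
| 1 | 1/3 | 0.25 | 0.13 | 0.448 |
| 2 | 1 | 0.45 | 0.25 | 0.407 |
| 3 | 3 | 0.65 | 0.45 | 0.441 |

Here Assumption 1 also holds with $T$ in place of $Y$. The estimator of Li et al. (2022a) converges to $E[o_1(U)\mid T=0]/E[o_0(U)\mid T=0]$, where $o_a(u)$ is the odds of $T=1$ given $A=a$ and $U=u$. This is a weighted average of the last column, so it reports a VE between 55% and 60%. The truth is 66.7%.

Equation (2) gives $(c_0,c_1,c_2)=(0.053125,-1.125,1.25)$. The roots are 0.05 and 0.85, and $Q=-1/2$, so all three parameters are recovered.

**Two latent strata.** Delete the first stratum. For every $d\in(0.2,0.45]$, the values
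$$\alpha_0=0.45-d,\qquad\alpha_1=0.45+d,\qquad\theta=\frac{d-0.2}{d+0.2}$$
reproduce the remaining test-positive rates. Every VE from 62% up to 100% is then compatible with the data, in line with Theorem 2.

**Bias away from the null.** Take $K=2$, $\theta=1/2$, $\alpha_0=0$, $\alpha_1=0.8$ and
$$G_0=\tfrac15\begin{pmatrix}3&2\\2&3\end{pmatrix},\qquad G_1=\tfrac15\begin{pmatrix}2&10\\3&1\end{pmatrix}.$$
The association of $W$ with $U$ has opposite directions in the infected and the uninfected. Let $F_0$ and $F_1$ be invertible with all four column sums equal.

The estimator of Li et al. (2022a) converges to
$$\frac{\bar p\,P_{10}^{-1}P_{11}\mathbf 1}{\bar p\,P_{00}^{-1}P_{01}\mathbf 1},\qquad \bar p=\mathbf 1^\top(P_{00}+P_{10})\propto(11.5,\ 13.3).$$
This ratio is $12.31/39.2\approx0.314$, so the reported VE is 69% when the truth is 50%. Theorem 3(c) returns $\theta=1/2$.

## 4 Discussion

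Under a homogeneous odds ratio and nondifferential errors, negative controls collected to address confounding can also address misclassification. A two-level confounder is generally too coarse for this when the negative controls are binary and both error rates are unknown. Three levels generically suffice, even with unreliable vaccination records.

The approach has real limitations. When $W\perp Y\mid U$, it attributes all variation in the latent odds ratios for $T$ to test error, so true effect modification by $U$ would bias it. That variation can be small, as in the first example, and precise estimates may then need very large samples. The limits in Theorem 3 are pointwise. Wald intervals should not be trusted when the regressors in (2) are nearly collinear or, with both error rates unknown, when $\theta$ is near one.

Vaccination may also lower sensitivity by reducing viral load. If $\alpha_0=0$ and the sensitivity in arm $a$ is $s_a$, the calculation in Appendix C gives
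$$R_1^{-1}=\frac{s_0}{\theta s_1}R_0^{-1}+\frac{1-\theta^{-1}}{s_1}I.$$
The formula in Theorem 3(c) then returns $\theta s_1/s_0$, the odds ratio for detectable infection against no infection.

We have not derived an efficiency bound, and Theorem 4 covers only square categorical models. Extending it to continuous confounders remains open.

## Appendix A. Proofs of Lemma 1, Theorem 1 and Corollary 1

**Lemma 1.** By Assumption 3, $E[k_T(W)\mid Y,A,U,Z,W]=(Mk)_Y(W)$. Assumptions 1 and 2 then give
$$E[k_T(W)\mid U,Z,A=a]=\frac{E[(Mk)_0(W)\mid U,Y=0]+\theta^a\rho(U)E[(Mk)_1(W)\mid U,Y=1]}{1+\theta^a\rho(U)}.$$
The right side is a function of $U$ alone, and it is square-integrable given $A=a$ by Jensen's inequality. By Assumption 4, it has mean zero given $(Z,A=a)$ if and only if it vanishes. By positivity, the laws of $U$ in the two arms have the same null sets. Vanishing is therefore equivalent to $D^aMk\in\mathcal H$. ∎

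**Theorem 1.** Let $\mathcal B=\{B:B\mathcal H\subseteq\mathcal H\}$. Lemma 1 gives $\mathcal H_a=M^{-1}D^{-a}\mathcal H$, so
$$\mathcal L=M^{-1}\mathcal B\,DM.\tag{3}$$
In particular $\Gamma\in\mathcal L$, and $\dim\mathcal L=1$ exactly when $\mathcal B$ consists of the scalar matrices.

(a) Take another law that satisfies Assumptions 1–4 and has the same observed distribution. Its matrix $\Gamma'$ lies in the same space $\mathcal L$, so $\Gamma'$ is a nonzero multiple of $\Gamma$. Hence $\theta=1$ if and only if $\theta'=1$. Otherwise the two matrices have the same two left eigenvectors. Scaling these to sum to one, and using $\alpha_0<\alpha_1$ and $\alpha_0'<\alpha_1'$, gives $M'=M$. The eigenvalue ratio then gives $\theta'=\theta$.

(b) Assumption 5 says that $(h,-1)^\top\in\mathcal H$. If $B=(b_{ij})\in\mathcal B$, then $(b_{00}h-b_{01},\ b_{10}h-b_{11})^\top\in\mathcal H$. That is,
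$$-b_{01}+(b_{00}-b_{11})\rho(U)+b_{10}\rho(U)\kappa(U)=0.\tag{4}$$
Linear independence forces $B$ to be scalar.

(c) If $\alpha_0'=\alpha_0$, the first row of $M$ is a left eigenvector of $\Gamma'$. Hence $B=M\Gamma'M^{-1}D^{-1}\in\mathcal B$ has $b_{01}=0$. Dividing (4) by $\rho(U)$ shows that $B$ is scalar. The argument in (a) finishes the proof. ∎

**Corollary 1.** The expression inside (1), in arm $a$, equals $(\alpha_1-\alpha_0)k_T(W)$ for $k=M^{-1}D^{-a}(h,-1)^\top$. Lemma 1 therefore gives (1).

For another solution, the same identity shows that $k'=M'^{-1}(h',-1)^\top\in\mathcal H_0$ and $\Gamma'^{-1}k'\in\mathcal H_1$. Put $j=Mk'$ and $B=DM\Gamma'^{-1}M^{-1}$. By Lemma 1, both $j$ and $Bj$ lie in $\mathcal H$.

Since $W\perp Y\mid U$, we have $E[j(W)\mid U]=e(U)(-\rho(U),1)^\top$ for a scalar function $e$. A fixed linear combination of $j_0$ and $j_1$ equals $-1$, so $e(U)\ne0$ almost surely. The condition $Bj\in\mathcal H$ becomes
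$$b_{01}+(b_{11}-b_{00})\rho(U)-b_{10}\rho(U)^2=0.$$
A nonzero polynomial of degree at most two has at most two roots, so $B$ is scalar and $\Gamma'\propto\Gamma$. Conclude as in Theorem 1(a). ∎

## Appendix B. Proof of Theorem 2

Under Assumptions 1 and 2, the law of $(U,A,Z,Y,W)$ has the form
$$\theta^{ay}f_a(du,dz)\,g_y(u,dw),$$
where $f_a$ and $g_y$ are the general versions of $F_a$ and $G_y$. Conversely, any probability law of this form with the required positivity satisfies Assumptions 1 and 2. Write $g=(g_0,g_1)$ as a row. The observed law in arm $a$ is $f_a\,g\,D^aM$, with $u$ integrated out.

**Step 1: sufficiency.** In case (a), sufficiency is Theorem 1(b) with $\kappa=\rho$.

In case (b), $\mathcal H$ is the kernel of the matrix $g=[G_0,G_1]$. Thus $B\in\mathcal B$ if and only if $gB=Cg$ for some $K\times K$ matrix $C$, meaning
$$b_{00}G_0+b_{10}G_1=CG_0,\qquad b_{01}G_0+b_{11}G_1=CG_1.$$
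Suppose $B$ is nonscalar. If $b_{10}\ne0$, the first equation gives $G_1=OG_0$ for some $O$. If $b_{10}=0$, it gives $C=b_{00}I$, and the second equation then makes $G_1$ a multiple of $G_0$. In either case $G_1=OG_0$, and the two equations are equivalent to
$$C=b_{00}I+b_{10}O,\qquad b_{01}I+(b_{11}-b_{00})O-b_{10}O^2=0.\tag{5}$$
Hence $\mathcal B$ contains a nonscalar matrix exactly when the condition in (b) holds. By (3), this is equivalent to $\dim\mathcal L>1$. When it does not hold, Theorem 1(a) gives identification.

**Step 2: a symmetry in the remaining cases.** We find $B$ and $C$ with $gB=Cg$ such that $B$ is not a scalar matrix plus a strictly triangular matrix.

In case (b), take a nonscalar solution of (5). If $b_{00}=b_{11}$ and exactly one off-diagonal entry were nonzero, (5) would give $I=0$ or $O^2=0$. This is impossible because $G_1=OG_0$ has rank $K$.

In case (a), choose distinct positive numbers $\rho_1,\rho_2$ with $\rho(U)\in\{\rho_1,\rho_2\}$ almost surely. Let $B$ have left eigenvectors $(1,\rho_1)$ and $(1,\rho_2)$ with distinct eigenvalues. Since $g(u,\cdot)=(1,\rho(u))\,g_0(u,\cdot)$, we have $gB=Cg$, where $C$ is multiplication by a function of $u$ taking at most two values.

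In both cases, subtract the same multiple of the identity from $B$ and $C$ so that $b_{00}+\theta b_{11}=0$.

**Step 3: observationally equivalent laws.** Put $D_\varepsilon=(I+\varepsilon B)D$, so that $gD_\varepsilon=(I+\varepsilon C)gD$. Since $\theta\ne1$, for small $\varepsilon$ we can write
$$D_\varepsilon=\lambda V^{-1}D'V,\qquad D'=\operatorname{diag}(1,\theta'),$$
where the rows of $V$ sum to one and $(\lambda,V,\theta')$ is continuous in $\varepsilon$ with value $(1,I,\theta)$ at zero. Define
$$M'=VM,\qquad g'=gV^{-1},\qquad f_0'=f_0,\qquad f_1'=\lambda f_1(I+\varepsilon C)^{-1}.$$
Then $f_0'g'M'=f_0gM$ and
$$f_1'g'D'M'=f_1(I+\varepsilon C)^{-1}gD_\varepsilon M=f_1gDM.$$
So the observed law is unchanged, and the total mass is one. For small $\varepsilon$, positivity and the inequalities $0<\alpha_0'<\alpha_1'<1$ persist.

In case (b), the rank conditions persist by continuity. In case (a), the identities hold for each $u$, so the law of $(U,A,Z)$ is unchanged and Assumption 4 persists. We also retain $W\perp Y\mid U$. The new baseline odds are an affine function of $\rho(U)$, because $\rho(U)$ has at most two values, so Assumption 5 persists too.

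Finally,
$$\frac{\theta'}{(1+\theta')^2}=\frac{\det D_\varepsilon}{(\operatorname{tr}D_\varepsilon)^2}=\frac{\theta}{(1+\theta)^2}\,(1+\varepsilon\operatorname{tr}B+\varepsilon^2\det B).$$
This is constant near zero only if $\operatorname{tr}B=\det B=0$. Together with $b_{00}+\theta b_{11}=0$ and $\theta\ne1$, that would make $B$ strictly triangular, contrary to Step 2. Hence $\theta'$ ranges over an interval. ∎

## Appendix C. Proof of Theorem 3

We have
$$P_{a0}+P_{a1}=F_a(I+\theta^aO)G_0,\qquad P_{a1}=F_a(\alpha_0I+\alpha_1\theta^aO)G_0.$$
With $d=\alpha_1-\alpha_0$ and $r_a=\theta^aO(I+\theta^aO)^{-1}$, it follows that
$$G_0R_aG_0^{-1}=\alpha_0I+d\,r_a.\tag{6}$$
Let $\Delta=(I+O)(I+\theta O)$, which is invertible. All these functions of $O$ commute, and
$$\Delta(r_1-r_0)=(\theta-1)O,\qquad\Delta(r_0+r_1)=(1+\theta)O+2\theta O^2,\qquad\Delta r_0r_1=\theta O^2.\tag{7}$$
Therefore $r_1-r_0=-2Q\{r_0r_1-(r_0+r_1)/2\}$. By (6),
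$$R_0R_1-(\alpha_0+\alpha_1)\frac{R_0+R_1}{2}+\alpha_0\alpha_1I=d^2\,G_0^{-1}\Big\{r_0r_1-\frac{r_0+r_1}{2}\Big\}G_0.$$
Since $R_1-R_0=d\,G_0^{-1}(r_1-r_0)G_0$, this proves (a).

By (6), the regressors in (2) are independent if and only if $I$, $r_0+r_1$ and $r_0r_1$ are. Multiplying by $\Delta$ and using (7) turns these three matrices into an invertible triangular transformation of $I,O,O^2$. This proves the equivalence in (b).

Under independence, the least squares coefficients are smooth functions of the cell probabilities near the truth, and they equal $(c_0,c_1,c_2)$ at the truth. If $\theta\ne1$, then $c_2=-2Q/d\ne0$ and $c_1^2/4-c_0c_2=Q^2>0$. Steps 3 and 4 of Algorithm 1 are thus smooth near the truth and return the true parameters there. The multinomial central limit theorem and the delta method complete (b).

If $\alpha_0=0$, part (a) gives $c_0=0$ and $c_1=2Q$. By (6) and (7), the two remaining regressors are independent exactly when $O$ and $O^2$ are. Since $O$ is invertible, this means that $O$ is not scalar. The map $c_1\mapsto(2+c_1)/(2-c_1)$ is smooth on $(-2,2)$, and the delta method gives (c). ∎

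## Appendix D. Proof of Theorem 4

Let $N$ have rows $(1-\gamma_a,\gamma_a)$, and let $\Theta=\begin{pmatrix}1&1\\1&\theta\end{pmatrix}$. Then
$$P^*=(N^\top\otimes F_0)\begin{pmatrix}I&0\\0&\Pi\end{pmatrix}(\Theta\otimes I)\begin{pmatrix}I&0\\0&O\end{pmatrix}(M\otimes G_0).\tag{8}$$
Every factor is invertible, except for $\Theta\otimes I$ when $\theta=1$. This proves the first claim. Assume from now on that $\theta\ne1$.

**Step 1: an observable bilinear map.** For $2\times2$ matrices $\tau$ and $\sigma$, let $\Phi(\tau,\sigma)$ be the sum of the two diagonal $K\times K$ blocks of
$$(\tau\otimes I)\,P^*(\sigma\otimes I)\,P^{*-1}.$$
For traceless $\sigma$ and $\tau$, write
$$M\sigma M^{-1}=\begin{pmatrix}\sigma_1&\sigma_2\\\sigma_3&-\sigma_1\end{pmatrix},\qquad N^{-\top}\tau N^\top=\begin{pmatrix}\tau_1&\tau_2\\\tau_3&-\tau_1\end{pmatrix}.$$
Multiplying out (8) gives
$$P^*(\sigma\otimes I)P^{*-1}=\frac{1}{\theta-1}(N^\top\otimes F_0)\begin{pmatrix}L&J\Pi^{-1}\\\Pi J'&-\Pi L\Pi^{-1}\end{pmatrix}(N^\top\otimes F_0)^{-1},$$
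where
$$\begin{aligned}L&=(\theta+1)\sigma_1I-\sigma_2O^{-1}+\theta\sigma_3O,\\ J&=-2\sigma_1I+\sigma_2O^{-1}-\sigma_3O,\\ J'&=2\theta\sigma_1I-\sigma_2O^{-1}+\theta^2\sigma_3O.\end{aligned}$$
The sum of diagonal blocks is unchanged under conjugation by $N^\top\otimes I$. Hence
$$(\theta-1)F_0^{-1}\Phi(I,\sigma)F_0=L-\Pi L\Pi^{-1},\tag{9}$$
$$(\theta-1)F_0^{-1}\Phi(\tau,\sigma)F_0=\tau_1(L+\Pi L\Pi^{-1})+\tau_2\Pi J'+\tau_3J\Pi^{-1}.\tag{10}$$

**Step 2: equations that every compatible model satisfies.** Let $S=\operatorname{diag}(1,-1)$. For $\sigma=M^{-1}SM$ and $\tau=N^\top SN^{-\top}$, equations (9) and (10) give
$$\Phi(I,\sigma)=0,\qquad\Phi(\tau,\sigma)=(2/Q)\,I.\tag{11}$$
Any competing square model with the same $P^*$ has $\theta'\ne1$. It supplies its own nonzero traceless pair $(\tau,\sigma)$ satisfying (11), with $Q'$ in place of $Q$.

It suffices to show that this pair has $\sigma_2=\sigma_3=\tau_2=\tau_3=0$. The competitor's matrices then have the same eigenvectors as the true ones. Normalization and the orderings in Assumptions 3 and 6 give $M'=M$ and $N'=N$, and (11) gives $Q'=Q$.

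**Step 3: case (a).** By (9), $\Pi$ commutes with $\theta\sigma_3O-\sigma_2O^{-1}$. Independence of the two commutators gives $\sigma_2=\sigma_3=0$, and so $\sigma_1\ne0$. By (10), the matrix $\theta\tau_2\Pi-\tau_3\Pi^{-1}$ is then scalar. Independence of $I,\Pi,\Pi^2$ gives $\tau_2=\tau_3=0$.

Each independence condition says that some minor, a rational function of the entries of $F_a$ and $G_y$, is nonzero. One real example therefore proves that the conditions hold almost everywhere. For $K\ge3$, take $O=\operatorname{diag}(1,\dots,K)$, and let $\Pi$ be upper triangular with the same diagonal and $\Pi_{12}=\Pi_{13}=1$. Then $\Pi$ has at least three distinct eigenvalues. The $(1,2)$ and $(1,3)$ entries of the two commutators are $(1,2)$ and $(-1/2,-2/3)$, which are not proportional.

**Step 4: case (b).** Regard $L,J,J'$ as Laurent polynomials in a scalar $\rho$. By (10) and (11), there is a constant $\ell$ such that every point $(\pi_u,\rho_u)$ is a zero of
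$$2\tau_1L(\rho)+\tau_2\,\pi J'(\rho)+\tau_3\,\pi^{-1}J(\rho)-\ell.$$
Since $\sigma\ne0$, neither $J$ nor $J'$ is the zero polynomial. If the displayed expression vanishes identically, then $\tau_2=\tau_3=0$. It follows that $\tau_1\ne0$ and $L$ is constant, so $\sigma_2=\sigma_3=0$, as required.

Otherwise, all $K$ points lie on one algebraic curve. After scaling $\sigma$ and $\tau$ to unit norm, these curves form a semialgebraic family with five parameters. The configurations of $K$ points that lie on some member form a semialgebraic set of dimension at most $5+K$. For $K\ge6$ this is less than $2K$, so the set is Lebesgue null.

**Step 5: $K\le2$.** By Cayley–Hamilton, $I,O,O^2$ are dependent. Appendix B gives square models with the same law of $(A,T,Z,W)$ and different values of $\theta$. Applying the same record errors to each gives the same $P^*$. ∎
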